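# Uniqueness for Weakly Adaptive Quasi-Variational Inequalities in Planar Image Denoising with Non-Smooth Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study total variation denoising with dual constraint sets that depend on the restored image. The domain is planar, bounded and convex, and the datum $f$ is bounded and of bounded variation. The local constraint sets are images $M(x)K$ of an arbitrary convex body $K$, with the origin in its interior, under a uniformly invertible Lipschitz matrix field whose gradient has bounded variation. We prove that the minimizer depends Lipschitz continuously on $M$ in $L^1$, without any smoothness or strict convexity of $K$. Consequently, the associated quasi-variational inequality has a unique solution if the adaptation rate is below $c/(1+\mathrm{TV}(f))$, and the fixed point iteration then converges linearly. The result covers smoothly steered rotating rectangles and parallelograms. Explicit examples show that the order $1/\mathrm{TV}(f)$ is optimal, and that no positive threshold exists in dimension three or on a fixed pixel grid.

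**Keywords** Quasi-variational inequalities · adaptive image denoising · crystalline total variation · solution-dependent adaptivity · uniqueness

## 1 Introduction

Total variation denoising [12] can be adapted to edges and corners by replacing the discs in its dual formulation with rectangles or parallelograms aligned with the image [15]. Lenzen, Becker, Lellmann, Petra and Schnörr [8] proposed to steer these sets by the unknown restored image. They formulated the discretized model as a quasi-variational inequality (QVI) and derived existence from a theorem of Chan and Pang [5]. For uniqueness and convergence they relied on Nesterov and Scrimali [11], under a condition that deteriorates with the number of pixels. A discrete uniqueness condition independent of the image size was later found in [10], and existence in the continuous domain was proved in [9].

These uniqueness criteria measure adaptivity by a Lipschitz constant of the projection onto the constraint set. For a polygon whose edges turn, this constant is infinite (Sect. 4.1). Thus they leave uniqueness open for rectangles and parallelograms, the shapes of both spatial models in [8].

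The objective of this paper is an existence and uniqueness theorem that includes these shapes. We work in the continuous setting, on a bounded convex planar domain, with data in $BV\cap L^\infty$. The constraint sets are sufficiently regular linear images of one convex body, whose shape is arbitrary. We prove uniqueness for adaptation rates below a threshold of order $1/(1+\mathrm{TV}(f))$, which is the optimal order. The constant is not made explicit. Passing to the continuum is essential, since on a fixed grid uniqueness can fail for arbitrarily small rates. Below our threshold, however, all discrete solutions on a square converge to the same image under grid refinement.

The proof uses the known decomposition of the denoising problem into prescribed curvature problems [1, 3]. As in planar crystalline curvature flow [4], we smooth the anisotropy and seek estimates independent of the smoothing. We also use the tree structure of level curves, which goes back to Kronrod [7]. The new ingredient is that the derivative of the perimeter with respect to the anisotropy has bounded variation along nested chains of minimizing sets.

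Section 2 introduces the problem. Section 3 contains the main theorem and the stability estimate behind it. Section 4 treats the iteration and the discretization, Section 5 gives applications, and Section 6 gives the counterexamples. The geometric lemmas are proved in the appendix.

## 2 Problem

We first describe the convex problem and then introduce the adaptivity.

### 2.1 Primal Formulation

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $f\in BV(\Omega)\cap L^\infty(\Omega)$. We write $\mathrm{TV}(u)=|Du|(\Omega)$ and $\nu_u=dDu/d|Du|$. Fix $\Lambda\ge1$ and a compact convex set $K$ with
$$B_{1/\Lambda}(0)\subset K\subset \overline{B_\Lambda(0)}.\tag{1}$$
Its support function is $\sigma(\xi)=\max_{\zeta\in K}\zeta\cdot\xi$. Symmetry of $K$ is not required.

Let $\mathcal M_\Lambda$ consist of the Lipschitz fields $M:\overline\Omega\to\mathbb R^{2\times2}$ with $\nabla M\in BV$ and
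$$\|M\|_\infty,\ \|M^{-1}\|_\infty,\ \|\nabla M\|_\infty,\ |D\nabla M|(\Omega)\ \le\ \Lambda .$$
Differences of fields are measured by $\|B\|_*:=\|B\|_\infty+\|\nabla B\|_1$. The regularizer with local constraint sets $M(x)K$ is
$$\mathrm{TV}_M(u):=\int_\Omega\sigma(M^\top\nu_u)\,d|Du|,$$
with value $+\infty$ outside $BV(\Omega)$. We use the coarea formula and Reshetnyak's lower semicontinuity and continuity theorems for such integrals [2]. The problem
$$\min_{u\in L^2(\Omega)}\Big\{\tfrac12\|u-f\|_2^2+\mathrm{TV}_M(u)\Big\}\tag{2}$$
has a unique solution $S(M)$. Truncation and comparison with $0$ give
$$\|S(M)\|_\infty\le\|f\|_\infty,\qquad \mathrm{TV}(S(M))\le\tfrac12\Lambda^2\|f\|_2^2.\tag{3}$$

### 2.2 Dual Formulation

The functional $\mathrm{TV}_M$ is the support function of
$$\mathcal C_M:=\{v\in L^2(\Omega):\langle v,w\rangle\le \mathrm{TV}_M(w)\ \text{for all }w\in L^2(\Omega)\}.$$
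Hence $u=S(M)$ if and only if $f-u$ is the projection of $f$ onto $\mathcal C_M$, or equivalently
$$f-u\in\mathcal C_M,\qquad\langle f-u,u\rangle=\mathrm{TV}_M(u).\tag{4}$$
In particular $\|S(M)\|_2\le\|f\|_2$. By integration by parts and strict approximation in $BV$, we have $-\operatorname{div}p\in\mathcal C_M$ whenever $p(x)\in M(x)K$ a.e., $\operatorname{div}p\in L^2$, and $p$ has zero normal trace.

### 2.3 Solution-Dependent Adaptivity

All minimizers lie in $\mathcal U:=\{u:\|u\|_2\le\|f\|_2\}$, which is a closed convex subset of $L^1(\Omega)$. Adaptivity is described by a map $\mathbf M:\mathcal U\to\mathcal M_\Lambda$. The local constraint set at $x$ is $\mathbf M(u)(x)K$.

## 3 Approach

We look for fixed points of $T:=S\circ\mathbf M:\mathcal U\to\mathcal U$.

### 3.1 A Quasi-Variational Inequality

By Sect. 2.2, $\bar u\in\mathcal U$ is a fixed point if and only if $\bar v=f-\bar u$ satisfies
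$$\bar v\in\mathcal C_{\mathbf M(f-\bar v)},\qquad\langle\bar v-f,\,v-\bar v\rangle\ge0\quad\forall v\in\mathcal C_{\mathbf M(f-\bar v)}.\tag{5}$$
This is the continuous form of the QVI in [8], written for the divergence of the dual field. We also call $\bar u$ a solution of (5).

### 3.2 Existence and Uniqueness of Solutions

**Assumption 1**

(i) $\Omega\subset\mathbb R^2$ is bounded, open and convex, and $f\in BV(\Omega)\cap L^\infty(\Omega)$.

(ii) $K$ is compact and convex and satisfies (1).

(iii) $\mathbf M$ maps $\mathcal U$ into $\mathcal M_\Lambda$, and there is an *adaptation rate* $\eta\geq0$ with
$$\|\mathbf M(u)-\mathbf M(w)\|_*\le\eta\|u-w\|_1\quad\text{for all }u,w\in\mathcal U.$$

**Theorem 1** *Under Assumption 1, problem (5) has a solution. There is a constant $C_0$, depending only on $\Omega$, $\Lambda$ and an upper bound for $\|f\|_\infty$, such that the solution is unique if*
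$$q:=C_0\,(1+\mathrm{TV}(f))\,\eta<1.\tag{6}$$

The proof rests on the following estimate for the convex problem.

**Theorem 2** *Under Assumption 1(i) and (ii), there is a constant $C_0$ as above such that*
$$\|S(M)-S(M')\|_1\le C_0\,(1+\mathrm{TV}(f))\,\|M-M'\|_*\qquad\text{for all }M,M'\in\mathcal M_\Lambda.\tag{7}$$

*Proof of Theorem 1.* By (7), $T$ is $q$-Lipschitz in $L^1$. By (3), its range is relatively compact. Schauder's theorem gives a fixed point, which is unique if $q<1$. □

### 3.3 Stability with Respect to the Constraint Sets

We first prove (7) in the *smooth setting*, where $\partial\Omega$ is smooth, $\partial K$ is smooth with positive curvature, and $f$ and all matrix fields are smooth on $\overline\Omega$.

Here and in the appendix, $c,C>0$ depend only on $\Lambda$, on the bound $H$ below, on an upper bound for the diameter of $\Omega$, and on a lower bound for its inradius. For convex $\Omega$, the last two quantities control the perimeter and the relative isoperimetric constant. **The constants do not depend on the smoothness of $K$ or $\Omega$.**

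Put $a^\perp=(-a_2,a_1)$ and $a\wedge b=a^\perp\cdot b$. For $M\in\mathcal M_\Lambda$ define $N$ by $Na=M^\top a^\perp$. We orient the boundary of a set $E$ by the unit tangent $\tau$ for which $E$ lies on the left. Set
$$\xi=N\tau,\qquad\zeta=\nabla\sigma(\xi)\in\partial K .$$
For a smooth matrix field $B$ with $\|B\|_*\le1$, let
$$P(E):=\mathrm{TV}_M(\chi_E)=\int_{\partial^* E\cap\Omega}\zeta\cdot N\tau\,ds,\qquad R(E):=\int_{\partial^* E\cap\Omega}\zeta\cdot B\tau\,ds .$$
Thus $R(E)$ is the derivative of $P(E)$ with respect to $N$ in the direction $B$. We call $E$ an *$h$-minimizer* if it minimizes $P(E)-\int_Eh$ among subsets of $\Omega$.

**Lemma 1** *In the smooth setting, let $h_0<h_1<\dots<h_m$ be smooth functions on $\overline\Omega$ with $|h_j|\le H$, and let $E_j$ be an $h_j$-minimizer. Suppose that for each $j\ge1$ there is a constant $t_j$ such that $|f-t_j|\le H$ and both $h_{j-1}$ and $h_j$ are uniformly within $\delta$ of $f-t_j$. Then*
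$$\sum_{j=1}^m|R(E_j)-R(E_{j-1})|\le C\,(1+\mathrm{TV}(f)+m\delta).$$

The proof is given in the appendix.

*Proof of Theorem 2.* If $\|M-M'\|_\infty>1/(2\Lambda)$, then (7) follows from (3). Otherwise $M_\lambda:=M+\lambda(M'-M)$ belongs to $\mathcal M_{2\Lambda}$ for $0\le\lambda\le1$. We may assume $\beta:=\|M'-M\|_*>0$, and we define $Ba=\beta^{-1}(M'-M)^\top a^\perp$. Steps 1–3 take place in the smooth setting.

*Step 1: level sets.* We recall why, for $u=S(M)$, the set $\{u>t\}$ is an $(f-t)$-minimizer for a.e. $t$. By (4), $\int_\Omega(f-u)=0$ and $P(E)\ge\int_E(f-u)$ for every $E$. The coarea formula and the equality in (4) give equality for almost every set $\{u>t\}$. Therefore
$$P(E)-\int_E(f-t)\ge\int_E(t-u)\ge\int_{\{u>t\}}(t-u),$$
with equality for $E=\{u>t\}$.

*Step 2: the value function.* For bounded data $\varphi$ let
$$V(\lambda,\varphi):=\min_w\Big\{\tfrac12\|w\|_2^2-\langle w,\varphi\rangle+\mathrm{TV}_{M_\lambda}(w)\Big\}.$$
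By (3), $V(\cdot,\varphi)$ is Lipschitz. Let $w_\lambda$ be the minimizer. Its energy, viewed as a function of the parameter, is differentiable and touches $V(\cdot,\varphi)$ from above at $\lambda$. With the coarea formula this gives
$$\partial_\lambda V(\lambda,\varphi)=\beta\int_{\mathbb R}R_\lambda(\{w_\lambda>t\})\,dt\quad\text{for a.e. }\lambda,\tag{8}$$
where $R_\lambda$ is the functional $R$ for the field $M_\lambda$.

*Step 3: perturbing the datum.* Let $g$ be smooth on $\overline\Omega$ with $|g|\le1$, and let $0<\delta<1$. Fix $\lambda$, and let $u$ and $\tilde u$ be the minimizers for $f$ and $f+\delta g$. Both are bounded by $A:=\|f\|_\infty+1$.

For $t\in(0,4\delta)$ put $s_i=t+4\delta i$, where $i$ is an integer with $|i|\le A/(4\delta)+2$. The functions
$$\cdots<f-s_i-2\delta<f+\delta g-s_i<f-s_{i-1}-2\delta<\cdots$$
form a chain of length at most $C/\delta$. The three displayed members are within $2\delta$ of $f-s_i$, and we may take $H=2A+14$. By Step 1 and Lemma 1, for a.e. $t$,
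$$\sum_i\big|R_\lambda(\{\tilde u>s_i\})-R_\lambda(\{u>s_i+2\delta\})\big|\le C(1+\mathrm{TV}(f)).$$
We integrate over $t\in(0,4\delta)$, apply (8), and integrate over $\lambda$. The result is
$$\big|V(1,f+\delta g)-V(1,f)-V(0,f+\delta g)+V(0,f)\big|\le C\delta\beta\,(1+\mathrm{TV}(f)).$$

The quotient $(V(\lambda,f+\delta g)-V(\lambda,f))/\delta$ lies between $-\langle\tilde u,g\rangle$ and $-\langle u,g\rangle$, and $\|\tilde u-u\|_2\le\delta\|g\|_2$. Letting $\delta\to0$ we obtain
$$|\langle S(M')-S(M),g\rangle|\le C\beta\,(1+\mathrm{TV}(f)).$$
The supremum over $g$ gives (7).

*Step 4: general data.* Choose smooth convex domains $\Omega_j\Subset\Omega$ increasing to $\Omega$, and smooth bodies $K_j$ of positive curvature converging to $K$ in Hausdorff distance [13]. Let $f_j,M_j,M_j'$ be mollifications at a scale smaller than $\operatorname{dist}(\Omega_j,\partial\Omega)$. On $\Omega_j$, mollification increases none of $\|f\|_\infty$, $\mathrm{TV}(f)$ and $\|M-M'\|_*$. For large $j$ the hypotheses hold with $2\Lambda$. Hence the corresponding minimizers $u_j,u_j'$ satisfy (7) on $\Omega_j$ with a uniform constant.

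By (3), a subsequence of $u_j$ converges boundedly and in $L^1_{loc}(\Omega)$ to some $w\in BV(\Omega)$. The integrands $\sigma_{K_j}(M_j^\top\nu)$ converge uniformly for $|\nu|=1$. Lower semicontinuity on relatively compact open subsets, and comparison of $u_j$ with $S(M)|_{\Omega_j}$, show that $w$ solves (2). So $w=S(M)$. The same argument applies to $u_j'$, and Fatou's lemma gives (7). □

## 4 Algorithm

We now turn to computing the solution of (5).

### 4.1 Prior Work

The theory of [11], used in [8, Thm. 2], assumes a finite *variation rate* $\eta_\Pi$ with
$$\|\Pi_{\mathcal D(p)}(r)-\Pi_{\mathcal D(p')}(r)\|\le\eta_\Pi\|p-p'\|\quad\text{for all }r.\tag{9}$$
The contraction theory of [10] also rests on Lipschitz continuity of these projections. Two observations explain why polygons require another argument.

- Let $K=[-1,1]^2$, and let $K_\theta$ be its rotation by a small angle $\theta\ne0$. Then $\Pi_K(te_1)=e_1$ for $t\ge1$, whereas $\Pi_{K_\theta}(te_1)$ is a vertex for large $t$. So (9) fails for a continuously rotating square.
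- In [8, Sect. 5.3], $r$ is restricted to a bounded set. This makes the rate finite. Indeed, $\Pi_{MK}(r)=M\operatorname{argmin}_{\zeta\in K}|M\zeta-r|^2$ is obtained from a strongly convex problem on a fixed set, and is therefore Lipschitz in $M$ for bounded $r$. Proposition 4(iii) below shows that smallness of this restricted rate does not imply uniqueness.

### 4.2 Fixed Point Iteration

Each step of the iteration solves the convex problem (2), possibly inexactly.

**Proposition 1** *Let Assumption 1 and (6) hold, and let $\bar u$ solve (5). If $u^k\in\mathcal U$ and $\|u^{k+1}-S(\mathbf M(u^k))\|_1\le e_k$, then*
$$\|u^k-\bar u\|_1\le q^k\|u^0-\bar u\|_1+\sum_{j<k}q^{k-1-j}e_j .$$

*Proof* Theorem 2 gives $\|u^{k+1}-\bar u\|_1\le q\|u^k-\bar u\|_1+e_k$. □

### 4.3 Discretization

Divide $\Omega=(0,1)^2$ into $n^2$ pixels with centers $x_i$. Let $X_n$ be the space of pixelwise constant functions. Let $\nabla_n$ be the forward difference quotient, set to zero across $\partial\Omega$. The QVI of [8] with local sets $\mathbf M(u)(x_i)K$ asks for $u_n\in X_n\cap\mathcal U$ such that
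$$u_n=\operatorname*{argmin}_{w\in X_n}\Big\{\tfrac12\|w-f\|_2^2+n^{-2}\sum_i\sigma\big(\mathbf M(u_n)(x_i)^\top(\nabla_nw)_i\big)\Big\}.\tag{10}$$
Solutions exist by Brouwer's theorem, cf. [8, Prop. 1].

**Proposition 2** *Let $\Omega=(0,1)^2$, and let Assumption 1 and (6) hold. Then every sequence of solutions $u_n$ of (10) converges in $L^1$ to the solution of (5).*

*Proof* Comparison with $0$ bounds $\|\nabla_nu_n\|_1$, and hence $\mathrm{TV}(u_n)$. Any subsequence therefore has a further subsequence converging in $L^1$ to some $u\in\mathcal U\cap BV$. Along it, $\mathbf M(u_n)\to M:=\mathbf M(u)$ uniformly. By summation by parts, $\nabla_nu_n\,dx$ converges weakly* to $Du$.

By lower semicontinuity, the energy (2) of $u$ is at most the lower limit of the minima in (10). Testing (10) with the pixel samples of $w\in C^\infty(\overline\Omega)$ bounds their upper limit by the energy of $w$. Such functions approximate $S(M)$ in $L^2$ and strictly in $BV$, hence in energy. Thus $u=S(\mathbf M(u))$, and uniqueness gives the claim. □

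## 5 Applications

The planar shapes considered in [8] are linear images of a fixed body. With $r$ a unit vector and matrices written by columns, they are:

| Local constraint set | $K$ | $M$ |
|---|---|---|
| Rectangle with axis $r$ and half sides $\alpha,\beta$ | $[-1,1]^2$ | $(\alpha r,\ \beta r^\perp)$ |
| Parallelogram $\{p:\lvert r_1\cdot p\rvert,\lvert r_2\cdot p\rvert\le\alpha\}$ | $[-1,1]^2$ | $\alpha\,(r_1,\ r_2)^{-\top}$ |
| Ellipse with axis $r$ and half axes $\alpha,\beta$ | unit disc | $(\alpha r,\ \beta r^\perp)$ |

To steer them, extend $u$ by zero and form the structure tensor
$$J(u)=G_2*\big(\nabla(G_1*u)\,\nabla(G_1*u)^\top\big)$$
with Gaussian kernels $G_1,G_2$. Let $\mathcal J$ be a closed ball of symmetric matrices, centered at $0$, that contains all values of $J(u)$ for $u\in\mathcal U$.

**Proposition 3** *Let Assumption 1(i) and (ii) hold, and let $A\in C^2(\overline\Omega\times\mathcal J;\mathbb R^{2\times2})$ take invertible values. For $0\le\varepsilon\le1$ put*
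$$\mathbf M(u)(x)=A\big(x,\varepsilon J(u)(x)\big).$$
*Then (5) has a unique solution if $\varepsilon\,(1+\mathrm{TV}(f))<c$, where $c>0$ depends only on $\Omega$, $K$, $A$, the kernels and an upper bound for $\|f\|_\infty$.*

*Proof* The map $J$ is the diagonal of a bounded bilinear map $L^1\times L^1\to C^2(\overline\Omega)$. It is therefore bounded and Lipschitz on $\mathcal U$. By the chain rule, $\mathbf M(u)\in\mathcal M_\Lambda$ with $\Lambda$ independent of $u$ and $\varepsilon$. With $J_\lambda=(1-\lambda)J(w)+\lambda J(u)$ we have
$$\mathbf M(u)-\mathbf M(w)=\varepsilon\int_0^1\partial_JA(\cdot,\varepsilon J_\lambda)[J(u)-J(w)]\,d\lambda .$$
The $C^1$ norm of this field is at most $C\varepsilon\|u-w\|_1$. Now apply Theorem 1. □

**Remark 1** The unperturbed field $A(x,0)$ may be strongly anisotropic and may rotate in space. Only the feedback from $u$ must be weak. The orientation must be a smooth function of $J$, however. The leading eigenvector is not, so the particular eigenvector formulas of [8] are not covered.

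## 6 Counterexamples

The next result shows that three features of Theorem 1 cannot be improved. In dimension three we use the definitions of Sect. 2 with $3\times3$ matrices.

**Proposition 4**

(i) *There are a rectangle $\Omega$, a number $\Lambda$ and uniformly bounded data $f_n$ with $\mathrm{TV}(f_n)\le Cn$ with the following property. For $K=[-1,1]^2$ and all large $n$, problem (5) has at least two solutions for some $\mathbf M$ satisfying Assumption 1(iii) with $\eta\le C/n$.*

(ii) *There are a cube $\Omega\subset\mathbb R^3$, a number $\Lambda$ and $f\in BV\cap L^\infty$ with the following property. For $K=[-1,1]^3$ and every $\eta>0$, problem (5) has at least two solutions for some $\mathbf M$ satisfying Assumption 1(iii).*

(iii) *On the $3\times3$ grid with $K=[-1,1]^2$, the discrete QVI can have two different restored images for arbitrarily small adaptation rates, with uniformly bounded data and matrices close to the identity.*

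*Proof* Suppose that $u_j=S(M_j)$, $j=0,1$, are distinct, and that the segment from $M_0$ to $M_1$ lies in $\mathcal M_\Lambda$. Then both are solutions for
$$\mathbf M(w)=M_0+\min\Big\{1,\frac{\|w-u_0\|_1}{\|u_1-u_0\|_1}\Big\}(M_1-M_0),\qquad\eta=\frac{\|M_1-M_0\|_*}{\|u_1-u_0\|_1}.$$
The same holds on a grid. It remains to find pairs for which this quotient is small.

We fix three functions on $[-3,3]$. Let $\psi(t)=\min\{1,3-|t|\}$. Let $W$ be smooth and nondecreasing, with $W'=1$ on $[-1,1]$ and $\operatorname{supp}W'\subset(-2,2)$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

(i) Let $\Omega=(-1,1)\times(-3,3)$ and $k_n(t)=\chi(t)\sin nt$. Put
$$F(x)=W(x_2)+\tfrac14x_1k_n(x_2),\qquad f_n=F-\psi'(x_2),\qquad M_\varepsilon\zeta=(\zeta_1,\ \varepsilon\zeta_1+\zeta_2).$$
With $y=x_2-\varepsilon x_1$, define
$$U_\varepsilon(y)=\tfrac12\int_{-1}^1F(s,y+\varepsilon s)\,ds,\qquad u_\varepsilon(x)=U_\varepsilon(y),$$
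$$\zeta_1(x)=\int_{-1}^{x_1}\big(U_\varepsilon(y)-F(s,y+\varepsilon s)\big)\,ds,\qquad\zeta_2(x)=\psi(x_2).$$
Fix $n$ and let $\varepsilon\ge0$ be small. The contribution of $k_n$ to $U_\varepsilon'$ is $O(\varepsilon)$, and it is supported where the contribution of $W$ equals $1$. Hence $U_\varepsilon'\ge0$. Moreover $|\zeta_1|\le\frac14+O(\varepsilon)$, and $\zeta_1$ vanishes for $x_1=\pm1$ and for $|x_2|\ge2$.

Thus $p=M_\varepsilon\zeta$ takes values in $M_\varepsilon K$ and has zero normal trace. It satisfies
$$\operatorname{div}p=u_\varepsilon-f_n,\qquad p\cdot\nabla u_\varepsilon=\partial_2u_\varepsilon=\sigma(M_\varepsilon^\top\nabla u_\varepsilon).$$
By (4), $u_\varepsilon=S(M_\varepsilon)$. Finally,
$$\partial_\varepsilon u_\varepsilon\big|_{\varepsilon=0}=-x_1W'(x_2)+\tfrac1{12}k_n'(x_2).$$
For large $n$ and then small $\varepsilon>0$ we get $\|u_\varepsilon-u_0\|_1\ge cn\varepsilon$, whereas $\|M_\varepsilon-M_0\|_*=\varepsilon$.

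(ii) Let $Q=(-3,3)^2$, $\Omega=Q\times(-3,3)$ and $f=W(x_3)-\psi'(x_3)$. For $j=0,1$ let
$$a_j(t)=n^{-2}\chi(t)(\sin nt+j).$$
The second derivatives are bounded uniformly in $n$. Fix $b\in C_c^\infty((-1,1)^2)$ with $b\not\equiv0$ and $x_2b\le0$. Scale it so that the mean $\beta$ of $|b|$ over $Q$ satisfies $\beta\|a_j''\|_\infty\le1$ for all $j$ and $n$. Put
$$M_j\zeta=\big(\zeta_1,\ \zeta_2,\ \zeta_3+a_j(x_3)b(x_1,x_2)\zeta_1\big),\qquad U_j=W+\beta|a_j|'.$$
These fields and their convex combinations lie in a fixed class $\mathcal M_\Lambda$. The function $t^2/2+\beta|a_j|$ is a maximum of two convex functions, so $U_j$ is nondecreasing. We claim that $S(M_j)=u_j:=U_j(x_3)$.

We use two bounded fields on $Q$ with zero normal trace. The first is $z=(\partial_2\Psi,-\partial_1\Psi)$, where
$$\Psi=\min\{1,(3-|x_1|)/2\}\,(1-|x_2|)_+ .$$
It is divergence free and vanishes for $|x_2|>1$. It satisfies $|z_1|\le1$, $|z_2|\le\frac12$ and $bz_1=|b|$. For the second, let $\rho$ be the indicator function of $(2,3)$, and put $m(x_1)=\int_{-3}^3(|b|-\beta)\,dx_2$ and
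$$y_1=\rho(x_2)\int_{-3}^{x_1}m(s)\,ds,\qquad y_2=\int_{-3}^{x_2}\big(|b(x_1,t)|-\beta-\rho(t)m(x_1)\big)\,dt .$$
Then $\operatorname{div}y=|b|-\beta$, and $y_1=0$ for $x_2<2$.

Set $(\zeta_1,\zeta_2)=\operatorname{sign}(a_j)z-|a_j|'y$ and $\zeta_3=\psi(x_3)$. Since $\|a_j'\|_\infty\le C/n$, we have $\zeta\in K$ for large $n$. The field $p=M_j\zeta$ has zero normal trace and third component $\psi+|a_j||b|$. Hence $\operatorname{div}p=\psi'+\beta|a_j|'=u_j-f$, and
$$-\int_\Omega u_j\operatorname{div}p=|Q|\int(1+\beta|a_j|)\,dU_j=\mathrm{TV}_{M_j}(u_j).$$
The claim follows from (4).

Where $|t|<\frac12$ and $\sin nt<0$, we have $|U_1-U_0|=2\beta|\cos nt|/n$. Thus $\|u_1-u_0\|_1\ge c/n$, whereas $\|M_1-M_0\|_*\le C/n^2$.

(iii) We normalize the pixel width to one. Take the identity matrix at all pixels except $(2,1)$ and $(1,2)$, where we use shears with small parameters $s>0$ and $a>0$. The regularizer is the sum of the absolute values of twelve linear forms. Eight are plain differences, and the others are
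$$g_1=u_{21}-u_{11},\qquad g_3=u_{22}-u_{21}+s(u_{31}-u_{21}),$$
$$g_2=u_{12}-u_{11},\qquad g_4=u_{22}-u_{12}+a(u_{13}-u_{12}).$$
We identify forms with vectors in $\mathbb R^9$. Let $g_0$ be the sum of the eight plain differences, and put
$$\bar u=\begin{pmatrix}0&0&1\\0&-s&2\\1&2&3\end{pmatrix},\qquad f=\bar u+g_0 .$$
The eight differences are at least $1$ at $\bar u$. For $a=s$ the forms $g_1,\dots,g_4$ vanish at $\bar u$, so $\bar u$ is the minimizer.

Now let $a=s+s^2/2$, and set
$$w=g_4+g_2-g_1-g_3=a(e_{13}-e_{12})-s(e_{31}-e_{21}).$$
Let $\hat w$ be the orthogonal projection of $w$ onto $\{g_1=g_2=g_3=0\}$. This space contains $e_{13}$, so $s\le|\hat w|\le3s$ for small $s$. Put
$$t=\frac{s^2}{2|\hat w|^2}\le\frac12,\qquad u'=\bar u-t\hat w.$$
Since $\langle w,\bar u\rangle=s^2/2$, all four forms vanish at $u'$. The other eight remain positive.

The vector $w-\hat w$ is a combination of $g_1,g_2,g_3$ with coefficients $O(s)$. Hence $f-u'-g_0=t\hat w$ is a combination of $g_1,\dots,g_4$ with coefficients $\pm t+O(s)\in[-1,1]$. So $u'$ is the minimizer for this value of $a$. We have $|u'-\bar u|\ge s/6$, while the matrices differ by $s^2/2$. Let $s\to0$. □

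## 7 Conclusion

On bounded convex planar domains, with data in $BV\cap L^\infty$, weak solution-dependent adaptivity gives a unique restored image whenever the constraint sets are regular linear images of a fixed convex body. Corners and flat sides of that body are allowed. The admissible adaptation rate has the optimal order $1/(1+\mathrm{TV}(f))$, and the corresponding statements in dimension three and on a fixed grid are false. Explicit constants, a rate for the convergence of discrete solutions, and orientation fields with singular points remain to be studied.

## A Appendix

We use the smooth setting and the notation of Sect. 3.3. A dot denotes differentiation with respect to arc length. The outer normal of $\partial\Omega$ is $n$, and its curvature is $\kappa_\Omega\ge0$.

### A.1 Boundary Curves

Write $\partial_XN=X_1\partial_1N+X_2\partial_2N$ and $k=(\partial_1N)e_2-(\partial_2N)e_1$. By antisymmetry,
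$$(\partial_XN)\tau-(\partial_\tau N)X=(X\wedge\tau)\,k.\tag{11}$$
Let $\pi(y)$ be the point of $\partial K$ on the ray through $y\neq0$. By (1), $\pi$ is $C$-Lipschitz on $\{|y|\ge1/\Lambda\}$. For vector fields $\zeta,X$ and a function $h$ we introduce the 1-form
$$\alpha[\zeta,X,h]:=\zeta\cdot\big(N\,dX+(\partial_XN)\,dx\big)-h\,X\wedge dx .$$

**Lemma 2** *Let $E$ be an $h$-minimizer, with $h$ smooth and $|h|\le H$. The closure of $\partial E\cap\Omega$ is a finite disjoint union of $C^2$ curves of total length at most $C$. Each curve $\Gamma$ is either a Jordan curve in $\Omega$ or a crosscut that meets $\partial\Omega$ transversally at its two endpoints. Along $\Gamma$,*
$$\dot\zeta=\frac{h-k\cdot\zeta}{\det N}\,\xi^\perp.\tag{12}$$
*For every Lipschitz field $X$ on $\Gamma$,*
$$\int_\Gamma\alpha[\zeta,X,h]=[\zeta\cdot NX]_{\partial\Gamma}.\tag{13}$$
*At a terminal point $\zeta=\pi(N^{-\top}n)$, and at an initial point $\zeta=\pi(-N^{-\top}n)$.*

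*Proof* We use the following regularity theorem; see [6, Thms. 1.2 and 1.10] with zero adhesion coefficient, and [14] for the interior part. Let $\Phi(x,\nu)$ be a smooth, positive, uniformly elliptic integrand on a smooth bounded domain in $\mathbb R^d$. A minimizer of the relative $\Phi$-perimeter plus a volume term with bounded density is equivalent to an open set. The closure of its relative boundary is a $C^{1,1/2}$ hypersurface with boundary in $\partial\Omega$, outside a closed set of zero $\mathcal H^{d-2}$ measure. At its regular points on $\partial\Omega$, Young's law $\nabla_\nu\Phi\cdot n=0$ holds.

We apply this with $\Phi(x,\nu)=\sigma(-M^\top\nu)$. For $d=2$ the singular set is empty, and compactness leaves finitely many curves. Young's law says that $N^\top\zeta$ is parallel to $n$. Since $N^\top\zeta\cdot\tau=\sigma(\xi)>0$, transversality and the endpoint formulas follow. Comparison with the empty set bounds the length.

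The first variation of the energy along a field $X$ compactly supported in $\Omega$ is $\int\alpha[\zeta,X,h]$. Integration by parts, (11), and $NX\wedge N\tau=\det N\,(X\wedge\tau)$ give (12) in the weak sense. Hence $\zeta$ is $C^1$ up to the endpoints. So is $\tau$, because $\xi/|\xi|$ is the normal of $K$ at $\zeta$. By (11) and (12), $\alpha[\zeta,X,h]=d(\zeta\cdot NX)$ along $\Gamma$, which gives (13). □

**Lemma 3** *Let $h_0<h_1$ be smooth on $\overline\Omega$, and let $E_i$ be an $h_i$-minimizer. Then $E_0\subset E_1$, and their boundary curves are disjoint, endpoints included.*

*Proof* Compare $E_0$ with $E_0\cap E_1$ and $E_1$ with $E_0\cup E_1$. Submodularity of $P$ gives $\int_{E_0\setminus E_1}(h_1-h_0)\le0$. Thus $E_0\subset E_1$.

Suppose that two boundary curves meet. At an interior point, the inclusion forces equal oriented tangents. At a point of $\partial\Omega$, it forces both curves to start there or both to end there. The endpoint formula then gives equal $\zeta$, and hence equal tangents.

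Let $\kappa_i$ be the signed curvatures at the common point, so that $\dot\tau=\kappa_i\tau^\perp$. We have $\nabla^2\sigma(\xi)=m\,\xi^\perp\otimes\xi^\perp$ with $m>0$, and $\xi^\perp\cdot N\tau^\perp=\det N$. Subtracting the two equations (12) gives
$$m(\det N)^2(\kappa_1-\kappa_0)=h_1-h_0>0 .$$
The curve of $E_1$ therefore bends to the left of the curve of $E_0$ and enters the open set $E_0$. This contradicts $E_0\subset E_1$. □

### A.2 Regions Between Two Curves

Define a measure on $\overline\Omega$ by
$$\mu=\big(1+|\nabla f|+|\nabla^2N|+|\nabla B|\big)\,dx+(1+\kappa_\Omega)\,ds\big|_{\partial\Omega}.$$
Since $\int_{\partial\Omega}\kappa_\Omega\,ds=2\pi$,
$$\mu(\overline\Omega)\le C(1+\mathrm{TV}(f)).\tag{14}$$
We write $P(\Gamma)$ and $R(\Gamma)$ for the contributions of a single oriented curve.

**Lemma 4** *There is $a_0>0$, with the same dependence as $c$, for which the following holds. Let $E_0,E_1$ be as in Lemma 3, and let $h=f-t$ for a constant $t$. Assume $|h|,|h_i|\le H$ and $|h_i-h|\le\delta$. Let $D$ be a component of $E_1\setminus\overline{E_0}$ with $|D|\le a_0$, bounded within $\Omega$ by exactly one curve $\Gamma_0$ of $E_0$ and one curve $\Gamma_1$ of $E_1$. Suppose that these are either two nested Jordan curves or two crosscuts. Then*
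$$|R(\Gamma_1)-R(\Gamma_0)|\le C\epsilon,\qquad\epsilon:=\mu(\overline D)+\delta\,(\operatorname{len}\Gamma_0+\operatorname{len}\Gamma_1).$$

*Proof* The region $D$ is a Lipschitz annulus or a Lipschitz disc. Its oriented boundary is $\Gamma_1-\Gamma_0+\Sigma$. For an annulus, $\Sigma$ is empty. Otherwise $\Sigma$ consists of two arcs of $\partial\Omega$, one joining the initial points of the crosscuts and one joining their terminal points. Let $\zeta_i$ denote the field $\zeta$ on $\Gamma_i$.

*Step 1: extensions.* Let $\gamma$ be a simple piecewise smooth path through $D$ that joins two points of $\Gamma_i\cap\Omega$. Together with an arc $A\subset\Gamma_i$ between these points, it bounds a Jordan domain $D'\subset D$. Compare $E_0$ with $E_0\cup D'$ if $i=0$, and $E_1$ with $E_1\setminus D'$ if $i=1$. With the isoperimetric inequality we obtain
$$c\operatorname{len}A\le C\operatorname{len}\gamma+H|D'|\le C\operatorname{len}\gamma+Ha_0^{1/2}(\operatorname{len}A+\operatorname{len}\gamma).$$
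For small $a_0$ this gives $\operatorname{len}A\le C\operatorname{len}\gamma$. Hence arc length distance on $\Gamma_i$ is at most $C$ times the intrinsic distance of $\overline D$.

We apply McShane's extension formula in the intrinsic distance, followed by truncation. It shows that a field on $\Gamma_i$ that is bounded by $C$ and $C$-Lipschitz in arc length has a Lipschitz extension to $\overline D$. The extension, its gradient in $D$, and its tangential derivative on $\partial D$ are bounded by another constant $C$.

By (12), this applies to $\zeta_0$. Composing its extension with the projection onto $K$, we obtain
$$\bar\zeta:\overline D\to K,\qquad\bar\zeta=\zeta_0\text{ on }\Gamma_0,\qquad|\nabla\bar\zeta|\le C .$$
Put $\omega=\zeta_1-\bar\zeta$ on $\Gamma_1$. Stokes' theorem for the form $\bar\zeta\cdot B\,dx$ gives
$$|R(\Gamma_1)-R(\Gamma_0)|\le\int_{\Gamma_1}|\omega|\,ds+C\mu(\overline D).\tag{15}$$
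It remains to estimate the integral. From now on $\tau$ and $\xi$ refer to $\Gamma_1$.

*Step 2: the component along $\xi$.* Since $\bar\zeta\in K$, we have $\omega\cdot\xi=\sigma(\xi)-\bar\zeta\cdot\xi\ge0$. Comparison of $E_1$ with $E_1\setminus D$ gives $P(\Gamma_1)-P(\Gamma_0)\le H|D|$. Stokes' theorem for $\bar\zeta\cdot N\,dx$ therefore yields
$$\int_{\Gamma_1}|\omega\cdot\xi|\,ds\le P(\Gamma_1)-P(\Gamma_0)+C\mu(\overline D)\le C\epsilon.\tag{16}$$

*Step 3: comparing the first variations.* Let $Y$ be a Lipschitz field on $\Gamma_1$ with $|Y|+|\dot Y|\le C$. Extend $X=N^{-1}Y$ to $\overline D$ by Step 1.

The exterior derivative of $\alpha[\bar\zeta,X,h]$ is bounded by $C(1+|\nabla f|+|\nabla^2N|)$. No second derivative of $X$ occurs, because $d(a\,dX_j)=da\wedge dX_j$. Stokes' formula for such a term, with $a$ and $X_j$ Lipschitz, follows by mollification. On $\Sigma$ the form is bounded by $C$. Therefore
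$$\Big|\int_{\Gamma_1}\alpha[\bar\zeta,X,h]-\int_{\Gamma_0}\alpha[\zeta_0,X,h]\Big|\le C\mu(\overline D).\tag{17}$$

Next subtract the identities (13) for $\Gamma_1$ and $\Gamma_0$. For crosscuts, the two terminal terms are the values of $\pi(N^{-\top}n)\cdot NX$ at the ends of one arc of $\Sigma$. Along this arc the derivative of that function is at most $C(1+\kappa_\Omega)$. The same holds for the initial terms, with $-n$ in place of $n$. Replacing $h_i$ by $h$ costs at most $C\delta\operatorname{len}\Gamma_i$. So for both types of region,
$$\Big|\int_{\Gamma_1}\alpha[\zeta_1,X,h]-\int_{\Gamma_0}\alpha[\zeta_0,X,h]\Big|\le C\epsilon .$$
Together with (17), this gives
$$\Big|\int_{\Gamma_1}\omega\cdot\big(N\dot X+(\partial_XN)\tau\big)\,ds\Big|\le C\epsilon .$$
Put $\ell=k/\det N$. By (11) and an elementary identity for three planar vectors,
$$N\dot X+(\partial_XN)\tau=\dot Y+(Y\wedge\xi)\ell=\dot Y+(\ell\wedge\xi)Y+(Y\wedge\ell)\xi .$$
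The last term is controlled by (16). Hence
$$\Big|\int_{\Gamma_1}\omega\cdot\big(\dot Y+(\ell\wedge\xi)Y\big)\,ds\Big|\le C\epsilon.\tag{18}$$

*Step 4: choice of $Y$.* Parametrize $\Gamma_1$ by $s\in[0,L]$, where $L\le C$. Let $\varrho(s)=\exp\int_0^s\ell\wedge\xi$, so that $c\le\varrho\le C$. Let $b=\omega/|\omega|$, with $b=0$ where $\omega=0$. For $z\in\mathbb R^2$ set
$$Y(s)=\frac1{\varrho(s)}\int_0^s\big(\varrho b-(z\cdot\xi)\xi\big)\,ds'.$$
Then
$$\dot Y+(\ell\wedge\xi)Y=b-\varrho^{-1}(z\cdot\xi)\xi.\tag{19}$$

For a crosscut we take $z=0$. For a Jordan curve we need $Y(L)=Y(0)=0$, that is,
$$\Big(\int_0^L\xi\otimes\xi\,ds\Big)z=\int_0^L\varrho b\,ds.\tag{20}$$
The tangent of a Jordan curve has degree $\pm1$. Since $\Omega$ is simply connected, $N|_{\Gamma_1}$ is homotopic to a constant through invertible matrices. So $\xi/|\xi|$ also has degree $\pm1$, and $\zeta_1$ covers $\partial K$. For every unit vector $e$, (1) and (12) now give
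$$\frac2\Lambda\le\int_0^L|e^\perp\cdot\dot\zeta_1|\,ds\le C\int_0^L|e\cdot\xi|\,ds .$$
By the Cauchy–Schwarz inequality, the matrix in (20) is at least $c\,\mathrm{Id}$. Thus (20) has a solution with $|z|\le C$.

In both cases $Y$ is admissible in Step 3. Equations (16), (18) and (19) give $\int_{\Gamma_1}|\omega|\,ds\le C\epsilon$, and (15) completes the proof. □

### A.3 Chains of Minimizers

*Proof of Lemma 1.* By Lemma 3, the sets $E_j$ increase and all their boundary curves are disjoint. We may assume that there is at least one curve. The curves cut $\Omega$ into finitely many regions.

A region $D\subset E_j\setminus E_{j-1}$ is bounded within $\Omega$ only by curves of $E_j$ and $E_{j-1}$. Let $r(D)$ be the sum of $R(\Gamma)$ over the former, minus the sum over the latter. Then
$$R(E_j)-R(E_{j-1})=\sum_{D\subset E_j\setminus E_{j-1}}r(D),$$
and $|r(D)|\le C$ by the length bound in Lemma 2.

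Call such a region *regular* if Lemma 4 applies to it. The regions are disjoint, and their arcs on $\partial\Omega$ overlap only at endpoints. By Lemma 4, the length bound and (14),
$$\sum_{D\text{ regular}}|r(D)|\le C\mu(\overline\Omega)+Cm\delta\le C(1+\mathrm{TV}(f)+m\delta).$$
It remains to show that there are at most $C$ other regions, independently of $m$.

Form the graph whose vertices are the regions and whose edges are the curves. It is connected, and each curve separates $\Omega$. Hence it is a tree. Every non-regular region between $E_0$ and $E_m$ belongs to one of four classes.

1. *Regions with $|D|>a_0$.* There are at most $|\Omega|/a_0$ of these.

2. *Regions whose boundary curves all belong to one set $E_i$.* Comparing $E_i$ with $E_i\triangle D$ gives $\operatorname{len}(\partial D\cap\Omega)\le C|D|$. The relative isoperimetric inequality then gives $|D|\ge|\Omega|/2$ or $|D|^{1/2}\le C|D|$. So $|D|\ge c$, and there are at most $C$ such regions. This argument applies to every leaf of the tree, so there are also at most $C$ leaves.

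3. *Regions with at least three boundary curves.* In a finite tree, there are no more such vertices than leaves.

4. *Regions with two boundary curves that are neither nested Jordan curves nor both crosscuts.* Such a region borders, from the outside, a Jordan curve that no other curve encloses. These outermost curves have disjoint interiors, and each interior contains a leaf. So the number of these regions is again at most the number of leaves.

Each class has at most $C$ members, which proves the lemma. □
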